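# The Price of Static Scores in Utility-Maximizing Query Autocompletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard index for query autocompletion stores one score per query and returns the highest-scoring completions of the typed prefix. This design can imitate users optimally. We determine how much it loses when the goal is downstream retrieval utility, as proposed by Block et al. (SIGIR 2022). We assume that suggestions are literal completions, that the context is chosen uniformly from at most $L$ prefixes of the user's query, and that suggestion positions have weights $p_1\ge\dots\ge p_k>0$.

In the worst case, the best static scores lose a factor between $H_L$ and $H_L+\ln(p_1/p_k)$, where $H_L$ is the harmonic number. For one suggestion the factor is exactly $H_L$. Our main result allows a perfect re-ranker to choose among $K\ge k$ statically retrieved candidates. As $L\to\infty$, the worst-case fraction of utility retained is asymptotic to the Laplace transform of the normalized position weights at $(\ln L)/K$, uniformly in $k$, $K$ and the weights. The lower bounds hold with unlimited data, and the matching algorithms run in polynomial time.

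## 1 Introduction

A query autocompletion (QAC) system suggests full queries while a user types. Block, Kidambi, Hill, Joachims and Dhillon [2] proposed judging a suggestion by the documents it retrieves. They estimate this utility from biased clicks and bound the gap between a trained query ranker and the best ranker in its class. They also argue that, because their framework changes only training, it carries over to nearly any QAC system at no cost in latency.

This raises a question that a best-in-class guarantee does not answer: can a conventional QAC system represent a good utility-aware policy at all? The conventional system is a trie with one *static score* per query, often followed by a re-ranker. For imitation, one score is enough, because typing another character does not change which of two surviving completions is more popular. Utility behaves differently. A query can help users who would never have typed it, and those users drop out as the prefix grows.

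We measure the resulting loss. It limits every improvement to the estimator, objective or training data of [2] that is served from such an index. Our contributions, in the model of Section 2, are as follows.

- **Static ranking.** The worst-case loss is a factor of exactly $H_L$ for Utility@1. For the Utility@$k$ metric of [2], it lies between $H_L$ and $H_L+\ln k$. A logarithmic loss already occurs when propensity ratios are bounded by $O(\log L)$.
- **Long lists.** Some dependence on the position weights is necessary. For $p_j=j^{-\alpha}$ with fixed $0<\alpha<1/2$, the loss is $\Theta(H_L+\min\{L,\ln k\}^{\alpha})$.
- **Static retrieval with re-ranking.** We find the worst-case retained fraction up to a factor $1+O(\ln\ln L/\ln L)$, for all non-increasing weights and all $K\ge k$. For fixed weights, retaining any fixed fraction in $(0,1)$ takes $\Theta(\log L)$ candidates, and we identify the leading constant.
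- **Training.** Under bounded propensity ratios, our algorithms can be trained from clicks. Maximizing the pairwise objective of [2] over static scores can instead lose an unbounded factor.

The lower bounds concern static indexes. They do not apply to the prefix-dependent retriever in the experiments of [2], and they quantify what such a retriever can gain.

Section 2 sets up the problem. Sections 3 and 4 treat systems without and with re-ranking, and Section 5 treats training. All proofs are in Appendix A.

### 1.1 Related Work

**Query autocompletion.** Ranking completions by popularity is the standard baseline [1], and compact tries support fast retrieval by a static score [9]. Learned rankers are commonly applied to candidates retrieved this way [10]. Recent systems train suggestions against a production search engine [3]. We know of no earlier worst-case bound on the downstream utility lost by static scores.

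**Limits of retrieval architectures.** Zhuo et al. [12] study the mismatch between tree training and beam search. Weller et al. [11] study which top-$k$ sets low-dimensional embeddings can represent. We ask how much utility a single order can retain on the nested candidate sets of a trie.

**Pricing and approximation algorithms.** On a single path with one suggestion, our hard instance is the equal-revenue example from pricing, which separates one price from individual prices by a logarithmic factor [7, 8]. Elmachtoub et al. [5] study this gap and the value of limited market segmentation. Our greedy analysis uses harmonic charging, as in set cover [4]. Randomly shifted geometric thresholds are also a known device [6]. The new difficulty is that a query promoted for one prefix occupies a slot at each of its longer prefixes, where it may be useless. We control this interference on arbitrary tries and for arbitrary list lengths.

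## 2 Problem Setup

Write $x\preceq q$ if the string $x$ is a prefix of $q$, and let $H_L=\sum_{i=1}^L1/i$.

**Definition 1.** An *instance of depth at most $L$* consists of:

- Finite sets of strings $\mathcal X$ (contexts) and $\mathcal Q$ (queries). For each query, the set $X(q)=\{x\in\mathcal X:x\preceq q\}$ has between $1$ and $L$ elements. The *completions* of $x$ are $Q(x)=\{q\in\mathcal Q:x\preceq q\}$.
- A fixed document ranker. A user who wants document $a$ clicks it under query $q$ with probability $u(a,q)=1/\operatorname{rank}_q(a)$. This is zero if $a$ is not returned.
- A distribution of sessions $(\bar q,a)$, where $\bar q$ is the user's own query. The system sees only a context drawn uniformly from $X(\bar q)$.

Random truncation and reciprocal-rank propensities follow the experiments in [2]. We additionally require suggestions to be completions.

A policy $S$ lists up to $k$ distinct completions $S_1(x),S_2(x),\dots$ at each context. Fix weights $p_1\ge\dots\ge p_k>0$, put $p_j=0$ for $j>k$, and let $\Lambda=\sum_jp_j$. The expected utility of $S$ is

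$$V(S)=\sum_x\sum_jp_jW(x,S_j(x)),\qquad W(x,q)=\mathbb E\left[\frac{\mathbf 1\{x\preceq\bar q\}}{|X(\bar q)|}\,u(a,q)\right].$$

Taking $p_j=1/j$ gives Utility@$k$ of [2], up to normalization. The table $W$ is *monotone*:

$$x\preceq y\preceq q\quad\Longrightarrow\quad W(x,q)\ge W(y,q)\ge0.\tag{1}$$

The approximation guarantees of our algorithms use only (1).

Let $W_j(x)$ be the $j$-th largest value of $W(x,\cdot)$ on $Q(x)$, or zero if $j>|Q(x)|$. The best policy has utility

$$\mathrm{OPT}=\sum_x\sum_jp_jW_j(x).$$

**Definition 2.** A *static order* $\sigma$ is a total order of $\mathcal Q$. We write $V(\sigma)$ for the utility of showing the first $k$ completions of each context in this order. For $K\ge k$, we write $V_K(\sigma)$ for the utility of retrieving the first $K$ completions and showing the best $k$ in decreasing order of $W(x,\cdot)$. Define

$$\rho(L,p)=\inf\ \max_\sigma\frac{V(\sigma)}{\mathrm{OPT}},\qquad \rho_K(L,p)=\inf\ \max_\sigma\frac{V_K(\sigma)}{\mathrm{OPT}},$$

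where the infima range over instances of depth at most $L$ with $\mathrm{OPT}>0$.

For imitation, replace $u(a,q)$ by $\mathbf 1\{q=\bar q\}$. Then $W(x,q)=\mathbb P(\bar q=q)/|X(q)|$ does not depend on $x$, so a static order is optimal.

We use the overlap assumption of [2] only where stated.

**Assumption 3.** For every possible session $(\bar q,a)$, every $x\in X(\bar q)$ and all $q,q'\in Q(x)$, we have $u(a,q)\le B\,u(a,q')$.

## 3 Ranking with Static Scores

The *greedy order* is built from first query to last. Let $n_x$ count the completions of $x$ placed so far. The next query is an unplaced $q$ that maximizes

$$G(q)=\sum_{x\in X(q)}p_{n_x+1}W(x,q).$$

**Theorem 4.** For every $L\ge1$ and all weights $p$,

$$H_L\ \le\ \frac1{\rho(L,p)}\ \le\ H_L+\ln\frac{p_1}{p_k}.$$

The greedy order satisfies the upper bound on every monotone table. In particular, $\rho(L,p)=1/H_L$ when $k=1$ or the $k$ weights are equal.

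With twenty prefixes per query, every static order can therefore miss more than 72% of the optimal Utility@1. For Utility@10, the worst-case factor lies between $3.59$ and $5.91$.

In the hard instance, users' own queries do not retrieve what they want. The logarithmic loss does not depend on this extreme choice.

**Proposition 5.** Let $B,L\ge2$ be integers and let $m=\min\{\lfloor B/2\rfloor,\lfloor\log_2L\rfloor\}$. For all weights $p$, some instance of depth at most $L$ satisfies Assumption 3 and has $\mathrm{OPT}\ge(m/4)V(\sigma)$ for every $\sigma$.

Under Assumption 3, every order is within a factor $B$ of optimal. Hence, for fixed $p$, the worst-case loss under overlap is $\Theta(\min\{B,\log L\})$.

One might hope to remove the term $\ln(p_1/p_k)$ from Theorem 4. The next result rules this out.

**Theorem 6.** Fix $0<\alpha<1/2$ and let $p_j=j^{-\alpha}$ for $j\le k$. With constants depending only on $\alpha$,

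$$\frac1{\rho(L,p)}=\Theta\big(H_L+\min\{L,\ln k\}^{\alpha}\big).$$

The second term matters only for lists far longer than those shown in practice. It shows that no $O(\log L)$ bound holds for all weights.

## 4 Static Retrieval with Re-Ranking

We now let a re-ranker discard and reorder candidates. View the position weights as a step-function probability density on $[0,k]$. Its Laplace transform is

$$\Phi_p(\tau)=\frac1\Lambda\sum_{j=1}^kp_j\int_{j-1}^je^{-\tau s}\,ds.$$

The *threshold order* with parameter $\tau>0$ is built as follows. Draw $U$ uniformly from $[0,1)$ and put $\theta_r=e^{-\tau(r+U)}$ for $r\in\mathbb Z$. Run rounds in increasing $r$, starting with $\theta_r>\max W$.

1. At the start of round $r$, call $x$ *active* if it has an unplaced completion $q$ with $W(x,q)\ge\theta_r$.
2. Call an active context an *owner* if none of its proper extensions is active.
3. Each owner appends one such completion to the order.

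No owner is a prefix of another, so their choices are distinct. Queries with value zero at every context go last. Skipping rounds with no active context leaves at most $|\mathcal Q|$ rounds.

**Theorem 7.** As $L\to\infty$,

$$\rho_K(L,p)=\left(1+O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)\Phi_p\!\left(\frac{\ln L}{K}\right),$$

with an absolute implied constant, uniformly over $K\ge k\ge1$ and all weights $p$. Moreover, for every $L\ge1$, every $T>0$ and every monotone table, the threshold order with $\tau=T/K$ satisfies

$$\mathbb E\,V_K(\sigma)\ge\left(\Phi_p(T/K)-e^{-T/2}-\frac{L(1+T)}{e^T-e^{T/2}}\right)\mathrm{OPT}.\tag{2}$$

For one suggestion, the retained fraction is asymptotic to $K(1-L^{-1/K})/\ln L$. For any weights it is at least $(1-o(1))/\ln L$, even when $K=k$. Thus merely reordering the displayed list removes the polynomial loss that Theorem 6 exhibits for very long lists.

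**Corollary 8.** Fix $p$ and $\gamma\in(0,1)$, and let $\tau_\gamma$ solve $\Phi_p(\tau_\gamma)=\gamma$. As $L\to\infty$, the least $K$ with $\rho_K(L,p)\ge\gamma$ is

$$(1+o(1))\,\frac{\ln L}{\tau_\gamma}.$$

As $\varepsilon\to0$, we have $1/\tau_{1-\varepsilon}\sim\mu/\varepsilon$, where $\mu=\Lambda^{-1}\sum_jp_j(j-\tfrac12)$.

For a target near one, the budget therefore depends on the weights through the mean examined position. For Utility@10, $\mu\approx2.91$.

## 5 Practical Instantiation

### 5.1 Training from Logged Clicks

Suppose we log $n$ independent sessions in which users issue their own queries, with click indicators $c_i$. Apply the inverse propensity estimator of [2] at every prefix:

$$\widehat W(x,q)=\frac1n\sum_{i:\,c_i=1}\frac{\mathbf 1\{x\preceq\bar q_i\}}{|X(\bar q_i)|}\cdot\frac{u(a_i,q)}{u(a_i,\bar q_i)}.$$

Because each session contributes equally to all its prefixes, $\widehat W$ satisfies (1) on every sample.

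**Proposition 9.** Suppose Assumption 3 holds. Run either algorithm on $\widehat W$, also using $\widehat W$ for any re-ranking. Let $\gamma\in[0,1]$ be its guaranteed fraction from Theorem 4 or from (2). The resulting policy satisfies

$$\mathbb E\,V(\widehat S)\ge\gamma\,\mathrm{OPT}-4\Lambda B\sqrt{\frac{2|\mathcal X|\ln(2|\mathcal Q|)}{n}}.$$

### 5.2 Can the Pairwise Objective Be Used Instead?

Let $\sigma(q,q')$ be $1$ if $q$ precedes $q'$ and $-1$ otherwise. With all completions as candidates, the population pairwise objective of [2], written as a reward, is

$$\sum_{x:\,|Q(x)|\ge2}\binom{|Q(x)|}{2}^{-1}\sum_{\{q,q'\}\subseteq Q(x)}\big(W(x,q)-W(x,q')\big)\,\sigma(q,q').\tag{3}$$

**Proposition 10.** For all $p$, $K\ge k$ and $\varepsilon>0$, there is an instance of depth two, with no overlap bound imposed, in which every maximizer $\sigma$ of (3) has

$$V_K(\sigma)\le\varepsilon\max_{\sigma'}V(\sigma').$$

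## 6 Conclusion

Changing the objective from imitation to utility changes what a QAC index must represent. For fixed position weights, static scores lose a factor of $(1+o(1))\ln L$ in the worst case. Logarithmically many candidates are necessary and sufficient for a re-ranker to recover any fixed fraction in $(0,1)$.

These are worst-case results, and we have not measured the loss on real logs. We leave open the exact value of $\rho_K$ at finite $L$ for $K>1$, and the analogue of Theorem 6 for $1/2\le\alpha\le1$.

## A Proofs

Throughout, put $\delta_j=p_j-p_{j+1}\ge0$ for $1\le j\le k$. Summation by parts gives

$$\Lambda=\sum_jj\delta_j,\qquad \Phi_p(\tau)=\frac1{\Lambda\tau}\sum_j\delta_j(1-e^{-j\tau}).\tag{4}$$

**The path instance.** Fix $K\ge k$. The contexts are $0^s$ for $1\le s\le L$. There are $L$ equally likely user types. Type $t$ wants document $a_t$ and has own query $0^t1$, which returns nothing. For each $t$ there are $K$ *targets of type $t$*. These are further queries that extend $0^L$ and return only $a_t$, at rank one.

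For a target $q$ of type $t$,

$$W(0^s,q)=\frac{\mathbf 1\{s\le t\}}{Lt}.$$

Consequently $\mathrm{OPT}=\Lambda H_L/L$.

Moving the users' own queries to the end of an order cannot decrease $V$ or $V_K$, so we assume that they are last. Every target completes every context. All contexts therefore retrieve the same first $K$ targets.

### Proof of Theorem 4

*Lower bound.* In the path instance, every target has $\sum_xW(x,q)=1/L$. Hence $V(\sigma)\le\Lambda/L=\mathrm{OPT}/H_L$.

*Upper bound.* We first show that, for $0<c_1\le\dots\le c_h$ and $C_i=c_1+\dots+c_i$,

$$\sum_{i=1}^h\frac{c_i}{C_i}\le\min\left\{h,\ H_h+\ln\frac{c_h}{c_1}\right\}.\tag{5}$$

Each term is at most one. For $i\ge2$, we have $c_i/C_i\ge1/i$, and $z\mapsto-\ln(1-z)-z$ is increasing on $[0,1)$. Thus

$$\frac{c_i}{C_i}\le\ln\frac{C_i}{C_{i-1}}-\ln\frac i{i-1}+\frac1i.$$

Adding these inequalities and the first term gives $H_h+\ln(C_h/(hc_1))$. Since $C_h\le hc_h$, this proves (5).

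Let $\sigma$ be the greedy order. Let $A_j(y)$ be the largest $W(y,q)$ among completions at positions $j$ or later in the restriction of $\sigma$ to $Q(y)$, or zero if there are none. Then $A_j(y)\ge W_j(y)$, and $A_j(y)$ is non-increasing in $j$.

Consider the step that places $q$, and write $c_x=p_{n_x+1}$. Suppose $q$ takes position $j$ at $y\in X(q)$. Some currently unplaced completion $q'$ of $y$ has $W(y,q')=A_j(y)$. The greedy choice and (1) give

$$G(q)\ge G(q')\ge A_j(y)\sum_{x\preceq y}c_x.$$

For $j\le k$ it follows that

$$p_jA_j(y)\le G(q)\,\frac{c_y}{\sum_{x\preceq y}c_x}.$$

Fix $1\le j_0\le k$, and sum over those $y\in X(q)$ at which the position of $q$ lies in $[j_0,k]$. They form a chain of at most $L$ contexts. Along this chain, $c_y$ is non-decreasing in the length of $y$ and lies in $[p_k,p_{j_0}]$. Restricting each denominator to the chain only increases the fractions, so (5) applies.

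Now sum over steps. The gains $G(q)$ add to $V(\sigma)$, and each position at each context is filled once. Therefore

$$\sum_y\sum_{j=j_0}^kp_jA_j(y)\le\min\left\{L,\ H_L+\ln\frac{p_{j_0}}{p_k}\right\}V(\sigma).\tag{6}$$

Take $j_0=1$ and use $A_j\ge W_j$. ∎

### Proof of Proposition 5

In the path instance, keep only the types $t=2,4,\dots,2^m$, with equal probabilities. A target of type $t$ still ranks $a_t$ first. Every query, including each user's own, places all its remaining wanted documents at distinct ranks in $(B/2,B]$. There are at least $m$ such ranks, and irrelevant documents fill the unused ones. All utilities lie in $[1/B,1]$, so Assumption 3 holds.

Show targets of type $t$ at the contexts $0^s$ with $t/2<s\le t$. Each user then sees her own type's targets with probability $1/2$. Hence $\mathrm{OPT}\ge\Lambda/2$.

Under a static order, the rank-one documents contribute at most $\Lambda/m$, by the lower-bound argument of Theorem 4. The other documents contribute at most $2\Lambda/B\le\Lambda/m$. Thus $V(\sigma)\le2\Lambda/m$. ∎

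### Proof of Theorem 6

*Upper bound.* Use the greedy order, and let $s=\lceil\min\{L,H_L+\ln k\}\rceil\le L$. If $k/s<j_0\le k$, then $p_{j_0}/p_k\le s^\alpha\le L$. So by (6), the positions $j>k/s$ contribute at most $2H_LV(\sigma)$ to $\mathrm{OPT}$.

Now let $j\le k/s$. Write $b_i(y)$ for the value of the $i$-th completion of $y$ under $\sigma$, or zero if there is none. Either one of the $j$ best completions lies at position $sj$ or later, or all of them lie earlier. Hence

$$W_j(y)\le A_{sj}(y)+\frac1j\sum_{i\le sj}b_i(y).$$

We have $p_j=s^\alpha p_{sj}$, and $p_iA_i(y)$ is non-increasing in $i$. So (6) gives

$$\sum_y\sum_{j\le k/s}p_jA_{sj}(y)\le s^{\alpha-1}\sum_y\sum_{i\le k}p_iA_i(y)\le s^\alpha V(\sigma).$$

The terms involving $b_i$ contribute at most

$$\sum_y\sum_{i\le k}b_i(y)\sum_{j\ge\lceil i/s\rceil}j^{-1-\alpha}\le(1+1/\alpha)s^\alpha V(\sigma).$$

Finally, $s^\alpha\le\min\{L,\ln k\}^\alpha+H_L+1$.

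*Lower bound.* Put $m=\min\{L,\lfloor\log_2k\rfloor+1\}$. By Theorem 4, it suffices to force a loss of $\Omega(m^\alpha)$. Let $N=2^{m-1}$ and $N_i=N2^{-i}$.

The contexts are the binary strings of lengths $0,\dots,m-1$. Each context $x$ has a user type that wants $a_x$ and has probability proportional to $(|x|+1)N_{|x|}^\alpha$. Its own query is $x$ followed by a non-binary symbol, and returns nothing.

For each binary string $b$ of length $m-1$ and each $0\le\ell<m$, add a target $q_{b,\ell}$ extending $b$. It returns only $a_x$, where $x$ is the length-$\ell$ prefix of $b$. After a common rescaling,

$$W(z,q_{b,\ell})=N_\ell^\alpha\,\mathbf 1\{|z|\le\ell\}\qquad(z\preceq b).$$

A context of length $\ell$ has $N_\ell\le k$ targets with second index $\ell$. Showing them earns at least $N_\ell$, so $\mathrm{OPT}\ge mN$.

Fix any order. For a target $q$, let $d_i(q)$ be its position among the completions of its length-$i$ prefix, divided by $N_i$. Then

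$$V(\sigma)\le\sum_{h=0}^{m-1}2^{-\alpha h}\sum_b\sum_{i=0}^{m-1-h}d_i(q_{b,i+h})^{-\alpha}.\tag{7}$$

Fix $h$ and $\lambda>0$, and let $I_b=\{i\le m-1-h:d_i(q_{b,i+h})\le\lambda\}$. We count pairs $(i,q)$ with $d_i(q)\le\lambda$ in two ways.

There are at most $\sum_i2^i\lambda N_i=\lambda mN$ such pairs. On the other hand, if $i,i'\in I_b$ and $q_{b,i'+h}$ is no later than $q_{b,i+h}$, then $(i,q_{b,i'+h})$ is such a pair. Thus $\sum_b|I_b|^2/2\le\lambda mN$. Cauchy–Schwarz and $|I_b|\le m$ give

$$\sum_b|I_b|\le N\min\{\sqrt{2\lambda m},\,m\}.$$

Since $d^{-\alpha}=\int_d^\infty\alpha\lambda^{-\alpha-1}d\lambda$, the inner double sum in (7) is at most

$$N\int_0^\infty\alpha\lambda^{-\alpha-1}\min\{\sqrt{2\lambda m},m\}\,d\lambda=O(Nm^{1-\alpha}).$$

The integral converges because $0<\alpha<1/2$. Summing over $h$ gives $V(\sigma)=O(m^{-\alpha})\,\mathrm{OPT}$. ∎

### Proof of Theorem 7

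We first prove (2). Let $\tau=T/K$. Write $\theta(q)$ for the threshold of the round that places $q$, with $\theta(q)=0$ for the queries appended at the end. Put

$$J(y)=\sum_{q\in Q(y)}\theta(q).$$

*Step 1: one round.* If an owner $x$ places a completion of $y$, then one of $x,y$ is a prefix of the other. This has two consequences.

**(a)** *If $y$ is active in round $r$, then at least one completion of $y$ is placed, and each one placed has $W(y,q)\ge\theta_r$.* A longest active extension of $y$, possibly $y$ itself, is an owner. No proper prefix of $y$ is an owner, so the bound follows from (1).

**(b)** *If $y$ is inactive, then at most one completion of $y$ is placed.* By (1), no extension of $y$ is active. At most one prefix of $y$ is an owner.

*Step 2: a context is either served or blocked by much earlier queries.* Fix $y$ and $i\le k$ with $W_i(y)>0$. Let $r$ be the first round with $\theta_r\le W_i(y)$, and set $v_i(y)=\theta_{r+i-1}$. When $W_i(y)=0$, set $v_i(y)=0$. The random shift makes $\ln(W_i(y)/\theta_r)$ uniform on $[0,\tau)$, so

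$$\mathbb E\,v_i(y)=W_i(y)\int_{i-1}^ie^{-\tau s}\,ds.\tag{8}$$

Call a completion $q$ of $y$ *good* if $W(y,q)\ge v_i(y)$. The $i$ best completions are good. Suppose fewer than $i$ good completions have been placed at the start of a round $r'\ge r$. Then one of the $i$ best is unplaced, so $y$ is active. By (a), the $i$-th good completion is therefore placed by round $r+i-1$.

Consider a completion that is not good and precedes the $i$-th good one. By (a), it was placed in a round in which $y$ was inactive. Fewer than $i$ good completions had been placed at the start of that round, so the round precedes $r$. By (b), different such completions come from different rounds.

Let $R_i(y)$ be the $i$-th largest value among the first $K$ completions of $y$, or zero if there is none. Suppose $R_i(y)<v_i(y)$. Then the $i$-th good completion lies after position $K$, so at least $K-i+1$ completions that are not good precede it. Adding their thresholds gives

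$$J(y)\ge\sum_{h=1}^{K-i+1}\theta_{r-h}=v_i(y)\sum_{h=i}^Ke^{\tau h}\ge v_i(y)\,\frac{e^T-e^{\tau(i-1)}}{\tau}.$$

If $i-1\le K/2$, this bounds $v_i(y)$ by $\tau J(y)/(e^T-e^{T/2})$. If $i-1>K/2$, then $v_i(y)\le e^{-T/2}W_i(y)$ by definition. In every case,

$$R_i(y)\ge v_i(y)-e^{-T/2}W_i(y)-\frac{\tau J(y)}{e^T-e^{T/2}}.\tag{9}$$

*Step 3: the total cost of blocking.* Consider the queries that a fixed context $x$ places as an owner. The $h$-th has threshold at most $W_h(x)$, because each of the first $h$ has value at least that threshold at $x$. Successive thresholds fall by a factor of at least $e^\tau$. For every $j\le k$, their sum is therefore at most

$$\sum_{h\le j}W_h(x)+\frac{W_j(x)}{e^\tau-1}\le\left(1+\frac1{j\tau}\right)\sum_{h\le j}W_h(x).$$

Sum over $x$, multiply by $j\tau\delta_j$, and sum over $j$. Using $j\tau\le T$ and (4), we obtain

$$\Lambda\tau\sum_q\theta(q)\le(1+T)\,\mathrm{OPT}.$$

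Each query completes at most $L$ contexts, so

$$\Lambda\tau\sum_yJ(y)\le L(1+T)\,\mathrm{OPT}.\tag{10}$$

*Step 4: the guarantee.* Both factors on the right of (8) are non-increasing in $i$. Chebyshev's sum inequality with weights $p_i/\Lambda$ gives

$$\sum_ip_i\,\mathbb E\,v_i(y)\ge\Phi_p(\tau)\sum_ip_iW_i(y).$$

Since $V_K(\sigma)=\sum_y\sum_ip_iR_i(y)$, combining this with (9) and (10) proves (2).

For large $L$, take $T=\ln L+3\ln\ln L$ and put $\tau_0=(\ln L)/K$. The two subtracted terms in (2) are $O((\ln L)^{-2})$. By (4), $\tau\Phi_p(\tau)$ is increasing, so

$$\Phi_p(T/K)\ge\frac{\ln L}{T}\,\Phi_p(\tau_0).$$

Also by (4), $\Phi_p(\tau_0)$ is a weighted average of the decreasing function $(1-e^{-z})/z$ at the points $z=j\tau_0\le\ln L$. Hence $\Phi_p(\tau_0)\ge(1-1/L)/\ln L$. Some realization of the order attains at least the expectation in (2), which gives

$$\rho_K(L,p)\ge\left(1-O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)\Phi_p(\tau_0).$$

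*Step 5: no order does better.* In the path instance, let $t_1\le\dots\le t_K$ be the sorted types of the retrieved targets. Put $t_i=0$ for $i\le0$, and break ties in value by index. Target $i$ has positive value and is among the $j$ best at $0^s$ exactly when $t_{i-j}<s\le t_i$. Therefore

$$V_K(\sigma)=\frac1L\sum_j\delta_jF_j,\qquad F_j=\sum_{i=1}^K\left(1-\frac{t_{i-j}}{t_i}\right).$$

Put $y_i=\ln(t_i/t_{i-j})$ for $i>j$ and $y_i=0$ for $i\le j$. Telescoping within residue classes modulo $j$ gives $\sum_iy_i\le j\ln L$. We have $F_j=j+\sum_i(1-e^{-y_i})$ and $F_j\le K$. With $z=j\tau_0$, Jensen's inequality yields

$$F_j\le\min\{K,\ j+K(1-e^{-z})\}.$$

If $z\le\ln\ln L$, the inequality $z\le(1+z)(1-e^{-z})$ gives

$$j=\frac{Kz}{\ln L}\le\frac{1+\ln\ln L}{\ln L}\,K(1-e^{-z}).$$

If $z>\ln\ln L$, then $K\le K(1-e^{-z})/(1-1/\ln L)$. In both cases,

$$F_j\le\left(1+O\!\left(\frac{\ln\ln L}{\ln L}\right)\right)K(1-e^{-j\tau_0}).$$

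By (4), $\sum_j\delta_jK(1-e^{-j\tau_0})=\Lambda\Phi_p(\tau_0)\ln L$. Divide by $\mathrm{OPT}=\Lambda H_L/L$ and use $H_L\ge\ln L$. All implied constants are absolute. ∎

### Proof of Corollary 8

The function $\Phi_p$ decreases continuously and strictly from $1$ to $0$. Fix $\eta\in(0,1)$. By the uniformity in Theorem 7, for large $L$ we have $\rho_K<\gamma$ whenever $K\le(1-\eta)(\ln L)/\tau_\gamma$, and $\rho_K>\gamma$ whenever $K\ge(1+\eta)(\ln L)/\tau_\gamma$. The last claim follows from $\Phi_p(\tau)=1-\mu\tau+O(\tau^2)$. ∎

### Proof of Proposition 9

Let $\nu_x=\mathbb E[\mathbf 1\{x\preceq\bar q\}/|X(\bar q)|]$, so that $\sum_x\nu_x=1$. Under Assumption 3, $\widehat W(x,q)$ is an average of $n$ independent terms with mean $W(x,q)$. The $i$-th term lies between $0$ and $B\,\mathbf 1\{x\preceq\bar q_i\}/|X(\bar q_i)|$.

For independent uniform signs $\epsilon_i$ and any $M$ vectors $w$ of Euclidean norm at most $R$, Massart's lemma states that $\mathbb E\max_w|\sum_i\epsilon_iw_i|\le R\sqrt{2\ln(2M)}$. Symmetrization, this lemma and Jensen's inequality give

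$$\mathbb E\max_{q\in Q(x)}|\widehat W(x,q)-W(x,q)|\le2B\sqrt{\frac{2\nu_x\ln(2|\mathcal Q|)}n}.$$

Let $D$ be the sum of these maxima over $x$. By Cauchy–Schwarz,

$$\mathbb ED\le2B\sqrt{\frac{2|\mathcal X|\ln(2|\mathcal Q|)}n}.$$

The empirical and true utilities of every policy differ by at most $\Lambda D$. Applying the algorithm's guarantee to the monotone table $\widehat W$ gives $\mathbb EV(\widehat S)\ge\gamma\,\mathrm{OPT}-2\Lambda\,\mathbb ED$. ∎

### Proof of Proposition 10

Take two contexts, with $x$ a proper prefix of $y$. The completions of $y$ are $q^*,s_1,\dots,s_K$. Query $q^*$ returns only $a$, and each $s_i$ returns only $a'$. Another $M$ queries complete only $x$ and return nothing.

Fix $0<\eta<1/2$. With probability $1-\eta$, the user wants $a$ and her own query is one of these $M$. Otherwise she wants $a'$ and her own query is $s_1$. The nonzero values are

$$W(x,q^*)=1-\eta,\qquad W(x,s_i)=W(y,s_i)=\eta/2.$$

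Group (3) by pairs of queries. The coefficient of $\sigma(s_i,q^*)$ is

$$\frac{\eta/2}{\binom{K+1}2}-\frac{1-3\eta/2}{\binom{M+K+1}2},$$

which is positive for large $M$. Every other pair is either indifferent or prefers a completion of $y$ to a query that returns nothing. An order beginning $s_1,\dots,s_K,q^*$ satisfies all these preferences, so every maximizer satisfies them too.

A maximizer therefore never retrieves $q^*$, and it has $V_K(\sigma)\le\eta\Lambda$. An order starting with $q^*$ has utility at least $p_1(1-\eta)$. Taking $\eta$ small completes the proof. ∎
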